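\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\st{\mathsf{s}}
\def\en{\mathsf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distribution Free Symmetrization Inequalities\\ Are Undecidable on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,Y$ be independent identically distributed (i.i.d.) random variables in a separable Banach space, and let $K$ be a bounded symmetric set containing the origin. We express the best constant in the distribution free inequality $\P(X+Y\in F)\le C\cdot\P(X-Y\in K)$ as a supremum of matrix norms. We then show that no algorithm can recognize the true inequalities of this form, even for real random variables and $K=[-1,1]$. Namely, there is an integer $C$ for which it is undecidable whether a given finite symmetric set $F$ of rationals satisfies the inequality for all distributions. The same holds with $X-Y$ in place of $X+Y$. We also prove that, for some fixed $m$, it is undecidable whether a given linear inequality with integer coefficients between $\P(|X-Y|\le1),\dots,\P(|X-Y|\le m)$ holds for all distributions. This is the family of inequalities that begins with the 123 theorem of Alon and Yuster.
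\end{abstract}

\section{Introduction}

An inequality between probabilities is called distribution free if it holds, with the same constants, whatever the law of the random variables. The best known examples involve two i.i.d.\ real random variables $X,Y$. The 123 theorem of Alon and Yuster (1995) states that
\begin{equation}\label{123}
\P(|X-Y|\le2)<3\cdot\P(|X-Y|\le1).
\end{equation}
Siegmund-Schultze and von Weizs\"acker (2007) proved the symmetrization inequality $\P(|X+Y|\le1)<2\cdot\P(|X-Y|\le1)$ in their work on level crossings of random walks. Dong, Li and Li (2015) found the best constant for any two radii,
\begin{equation}\label{DLL}
\P(|X+Y|\le b)\le\lceil 2b/a\rceil\cdot\P(|X-Y|\le a),
\end{equation}
and compared $\P(X\pm Y\in F)$ with $\P(X-Y\in K)$ for general sets by means of covering numbers. Li and Madiman (2019) replaced the covering numbers by packing numbers and extended the bounds to groups. These bounds are known to be optimal only in special cases. For related problems with more variables, see Bellec and Fritz (2024) and the flag algebra certificates of Zaytsev and Bellec (2026).

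Two general questions lie behind this work. What is the best constant for a given pair of sets? And how can one tell whether a proposed inequality is true? Siegmund-Schultze and von Weizs\"acker remarked that a simple description of the kernels $f$ with $\E f(X,Y)>0$ for all laws seemed out of reach. In this paper we answer the first question by a variational formula. Our main result is that the second question, for non-strict inequalities, has no algorithmic answer, already in dimension one.

Let $\mathcal X\neq\{0\}$ be a separable Banach space and let $F,K\subseteq\mathcal X$ be Borel sets. We write $C_\pm(F,K)\in[0,\infty]$ for the infimum of the constants $C>0$ such that
$$
\P(X\pm Y\in F)\le C\cdot\P(X-Y\in K)
$$
for all i.i.d.\ $\mathcal X$-valued $X,Y$. A set $A$ is \emph{$K$-separated} if $x-y\notin K$ for all distinct $x,y\in A$. For finite sets $A,B$, let
$$
M_F(A,B):=\big(1_F(x-y)\big)_{x\in A,\ y\in B}.
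$$
Norms of vectors are Euclidean, and norms of matrices are the corresponding operator norms.

\begin{theorem}\label{formula}
If $K$ is bounded and symmetric and $0\in K$, then
\begin{equation}\label{plus}
C_+(F,K)=\sup_{A,B}\|M_F(A,B)\|,
\end{equation}
where $A,B$ range over finite $K$-separated sets. If in addition $F$ is symmetric and disjoint from $K$, then
\begin{equation}\label{minus}
C_-(F,K)=\sup_A\|M_F(A,A)\|.
\end{equation}
\end{theorem}

Bounding the norm by the largest row or column sum recovers the packing bound of Li and Madiman for such sets. For a finite set $F\subseteq\Q$ and $K=[-1,1]$, formula \eqref{plus} also allows $C_+(F,K)$ to be computed to any precision (Remark \ref{approx}). Nevertheless, it cannot be compared exactly with a fixed integer.

\begin{theorem}\label{main}
There are positive integers $b$ and $C$ with the following property. No algorithm decides, given a finite symmetric set $F\subseteq[-b,b]\cap\Q$, whether
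\begin{equation}\label{mainineq}
\P(X+Y\in F)\le C\cdot\P(|X-Y|\le1)
\end{equation}
for all i.i.d.\ real random variables $X,Y$. The same is true with $X-Y$ in place of $X+Y$.
\end{theorem}

So the explicit answer \eqref{DLL} for the interval $[-b,b]$ has no counterpart for its finite subsets. The next theorem uses only concentric intervals, as in \eqref{123}, and the radii are fixed once and for all.

\begin{theorem}\label{linear}
There is a positive integer $m$ with the following property. No algorithm decides, given integers $c_1,\dots,c_m$, whether
\begin{equation}\label{linineq}
\sum_{j=1}^m c_j\cdot\P(|X-Y|\le j)\ge0
\end{equation}
for all i.i.d.\ real random variables $X,Y$.
\end{theorem}

\begin{corollary}\label{cert}
In each of the families in Theorems \ref{main} and \ref{linear}, the true inequalities are not recursively enumerable. Every false inequality has a finitely supported counterexample, but the number of atoms needed is not bounded by any computable function of the input.
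\end{corollary}

In particular, no sound system of finite, mechanically checkable certificates proves all true inequalities in these families. The proof of Theorem \ref{linear} also gives the following statement about Toeplitz matrices.

\begin{corollary}\label{toep}
There is an integer $R$ for which it is undecidable whether a given even function $f:\Z\to\Z$, vanishing outside $[-R,R]$, satisfies $\sum_{k,l}f(k-l)p_kp_l\ge0$ for all finitely supported sequences $p\ge0$.
\end{corollary}

Without the restriction $p\ge0$, this asks whether a trigonometric polynomial is nonnegative, which is decidable. Our constants $b,C,m,R$ are large, and we have not tried to reduce them. We do not know whether undecidability persists when $F$ and $K$ are both balls of polyhedral norms on $\R^d$.

The closest earlier results that we know are the undecidability of linear inequalities between graph homomorphism densities, due to Hatami and Norine (2011), and of the condition that a joint spectral radius is at most one, due to Blondel and Tsitsiklis (2000). Our inequalities are only quadratic in the unknown law. The idea is to let the positions of the atoms spell a word, while their masses carry out a linear computation along that word. Most of the work in Theorem \ref{main} is to show that no other arrangement of atoms does better, by however small a margin.

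Several ingredients are classical. The merging of atoms in Section 2 is the argument of Motzkin and Straus (1965), and the passage to finite support appears in Alon and Yuster (1995). The encoding of the correspondence problem of Post (1946) by $3\times3$ matrices is due to Paterson (1970). We also use Sidon type sets and the ground state representation of a quadratic form.

\section{Proof of Theorem \ref{formula}}

\begin{lemma}\label{merge}
\emph{(a)} Let $f$ be bounded and measurable on $\mathcal X\times\mathcal X$. If $\E f(X,Y)\ge0$ for all i.i.d.\ $X,Y$ with finite support, then it holds for all i.i.d.\ $X,Y$.

\emph{(b)} Let $\varphi$ be bounded, measurable and even on $\mathcal X$. Then $\E\varphi(X-Y)\ge0$ for all i.i.d.\ $X,Y$ if and only if
\begin{equation}\label{finite}
\sum_{x,y\in A}\varphi(x-y)p_xp_y\ge0
\end{equation}
for all $p\ge0$ and all finite sets $A$ such that $\varphi(x-y)\ne\varphi(0)$ for distinct $x,y\in A$.
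\end{lemma}

\begin{proof}
(a) Apply the hypothesis to the empirical law of $n$ independent copies of $X$ and take expectations. This gives $n^{-1}\E f(X,X)+(1-n^{-1})\E f(X,Y)\ge0$. Let $n\to\infty$.

(b) Necessity is clear. By (a), it is enough to deduce \eqref{finite} for every finite $A$. Moving mass $s$ from $y$ to $x$ changes the sum by a polynomial in $s$ whose quadratic coefficient is $2\varphi(0)-2\varphi(x-y)$. If this coefficient is zero, we can empty one of the two atoms without increasing the sum. After finitely many steps we reach a set as in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
For \eqref{minus}, take $\varphi=C\cdot1_K-1_F$ with $C>0$. The sets in Lemma \ref{merge}(b) are the $K$-separated ones, and the sum \eqref{finite} equals $C|p|^2-\langle p,M_F(A,A)p\rangle$. The norm of a symmetric matrix with nonnegative entries is the maximum of its quadratic form over nonnegative unit vectors, so \eqref{minus} follows.

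Let $\lambda$ be the right side of \eqref{plus}, and suppose it is finite. For finitely supported positive measures $\mu,\nu$, consider
$$
\lambda\iint1_K(x-y)\,d\mu(x)d\mu(y)+\lambda\iint1_K(x-y)\,d\nu(x)d\nu(y)-2\iint1_F(x-y)\,d\mu(x)d\nu(y).
$$
This quantity changes affinely when mass is moved between two atoms of the same measure whose difference lies in $K$. Hence we can make both supports $K$-separated without increasing it. It then has the form $\lambda|p|^2+\lambda|p'|^2-2\langle p,M_F(A,B)p'\rangle$, which is nonnegative. Taking for $\mu,\nu$ the laws of $X$ and $-X$, and using Lemma \ref{merge}(a), we get $C_+(F,K)\le\lambda$.

Conversely, given $A$ and $B$, choose nonnegative unit vectors with $\langle p,M_F(A,B)p'\rangle=\|M_F(A,B)\|$. If $z$ is far from the origin, then $z+A$ and $-z-B$ are disjoint and their union is $K$-separated. Give $z+x$ the mass $p_x/Z$ and $-z-y$ the mass $p'_y/Z$, where $Z$ is the normalizing constant. Then $\P(X-Y\in K)=2/Z^2$ and $\P(X+Y\in F)\ge2\|M_F(A,B)\|/Z^2$.
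\end{proof}

\begin{remark}\label{approx}
Let $K=[-1,1]$, let $F\subseteq[-b,b]\cap\Q$ be finite, and let $L>b$ be an integer. Let $\lambda_L$ be the supremum in \eqref{plus} over $A,B\subseteq[0,L]$. Only finitely many matrices occur, and they can be listed by solving linear inequalities. Cut $\R$ into intervals of length $L$ with a uniformly random origin. Each pair with $x-y\in F$ stays in one interval with probability at least $1-b/L$. The Cauchy--Schwarz inequality then gives $(1-b/L)\,C_+(F,K)\le\lambda_L\le C_+(F,K)$.
\end{remark}

\section{Proof of Theorem \ref{main}}

We first encode Post's problem in the norms of a family of banded matrices. We then build a periodic subset of $\R$ with few additive relations, and a graph on it which imitates these matrices. The set $F$ will consist of the differences along the edges of this graph.

\subsection{Banded matrices}

We use the following theorem of Neary (2015). No algorithm decides, given five pairs $(g_1,h_1),\dots,(g_5,h_5)$ of words over the symbols $1,2$, whether $g_{a_1}\cdots g_{a_\ell}=h_{a_1}\cdots h_{a_\ell}$ for some nonempty sequence of indices $a_1,\dots,a_\ell$.

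A \emph{Post graph} is a directed graph on a finite set $\Sigma$ of \emph{letters}. It has two special letters $\st,\en$ and a loop at $\st$. Every other letter $a$ is called ordinary and carries two words $g_a,h_a$ over $\{1,2\}$, possibly empty. A \emph{match} is a directed walk $\st,a_1,\dots,a_\ell,\en$, with all $a_j$ ordinary, such that $g_{a_1}\cdots g_{a_\ell}=h_{a_1}\cdots h_{a_\ell}$. The graph is \emph{short} if all its words have length at most one.

The existence of a match is undecidable for Post graphs with seven letters: use the arcs $\st\to a$, $a\to a'$ and $a\to\en$ for all ordinary $a,a'$. It is also undecidable for short Post graphs, since an ordinary letter can be replaced by a directed path which spells its two words one symbol at a time.

\begin{lemma}\label{banded}
Let $0<\eta<1$ be rational. To a Post graph one can associate symmetric matrices $J_w$, $w\in\Sigma^{\Z}$, with rows and columns indexed by $\Z\times\{1,2,3,4\}$, such that the following hold.

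\emph{(a)} The entry at $((n,\alpha),(n',\alpha'))$ is a rational number depending only on $n'-n,\alpha,\alpha',w_n,w_{n'}$, and it is computable from the graph. It lies in $[1-\eta,1+\eta]$ if $|n-n'|\le1$ and is zero otherwise. For short graphs, all entries lie in a finite set depending only on $\eta$.

\emph{(b)} We have $\|J_w\|\le12$ for all $w$ if and only if there is no match.
\end{lemma}

\begin{proof}
Let $[g]$ be the integer whose digits in base $3$ form the word $g$. Distinct words over $\{1,2\}$ have distinct values. For $t\in\R$ and $x=(x^{(1)},x^{(2)},x^{(3)})\in\R^3$, put $L_\st(t,x)=(t,0,0)$ and $L_\en(t,x)=0$. For ordinary $a$, put
$$
L_a(t,x)=\big(x^{(1)},\ 3^{|g_a|}x^{(2)}+[g_a]x^{(1)},\ 3^{|h_a|}x^{(3)}+[h_a]x^{(1)}\big),
$$
where $|g|$ is the length of $g$. This map sends $x=(1,[g],[h])$ to $(1,[gg_a],[hh_a])$. Let $0<\epsilon\le1/8$ be rational with $\epsilon\|L_a\|\le1/2$ for all letters $a$. Set $\rho_\st=1+\epsilon$, $\rho_\en=1-\epsilon$, and $\rho_a=1$ for ordinary $a$. Let
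$$
H(x)=(x^{(1)})^2-2(x^{(2)}-x^{(3)})^2.
$$

Given $w$, let $\chi_n=1$ if $w_n\to w_{n+1}$ is an arc, and $\chi_n=0$ otherwise. For a square summable sequence $(t_n,x_n)_{n\in\Z}$, write $y_n=\epsilon L_{w_n}(t_n,x_n)$ and define
$$
Q_w=\sum_n\Big[(t_{n+1}-\rho_{w_n}t_n)^2+3|x_{n+1}-\chi_ny_n|^2+3(1-\chi_n)|y_n|^2-\epsilon1_{\{w_n=\en\}}H(x_n)\Big].
$$
Substitute $(t_n,x_n)=Op_n$, where $2O$ is a $4\times4$ Hadamard matrix with first row $(1,1,1,1)$. Thus $O$ is rational and orthogonal, and $2t_n$ is the sum of the coordinates of $p_n$. Define $J_w$ by
$$
4Q_w=12|p|^2-\langle p,J_wp\rangle .
$$
The two middle terms of $Q_w$ add up to $3|x_{n+1}|^2+3|y_n|^2-6\chi_n\langle x_{n+1},y_n\rangle$. Hence the $n$th diagonal block of $J_w$ depends only on $w_n$, and the block joining $n$ to $n+1$ only on $w_n,w_{n+1}$. The entries are polynomials in $\epsilon$ with rational coefficients. At $\epsilon=0$ we have
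$$
4Q_w=12|p|^2-\sum_{|n-n'|\le1}(2t_n)(2t_{n'}),
$$
so all entries with $|n-n'|\le1$ equal $1$. This proves (a) for small $\epsilon$. For short graphs only finitely many maps $L_a$ occur, so one $\epsilon$ serves for all of them.

Suppose that $\st,a_1,\dots,a_\ell,\en$ is a match, with common word $g$. Let $w_n=\st$ for $n\le0$, $w_n=a_n$ for $1\le n\le\ell$, and $w_n=\en$ for $n>\ell$. Define the sequence by $t_0=1$, $t_{n+1}=\rho_{w_n}t_n$ and $x_{n+1}=y_n$ for all $n\in\Z$. It decays geometrically in both directions, and the first three terms of $Q_w$ vanish for every $n$. Moreover $x_{\ell+1}=\epsilon^{\ell+1}(1,[g],[g])$, and $x_n=0$ for $n>\ell+1$. Therefore $Q_w=-\epsilon^{2\ell+3}<0$, and $\|J_w\|>12$.

Now suppose that there is no match. Fix $w$ and a finitely supported sequence $(t_n,x_n)$. Put $x_n^*=0$ to the left of its support, and continue by $x^*_{n+1}=\chi_n\epsilon L_{w_n}(t_n,x_n^*)$. Let $d_n=x_n-x_n^*$ and $r_{n+1}=x_{n+1}-\chi_ny_n$. Then $|d_{n+1}|\le|r_{n+1}|+|d_n|/2$, whence
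$$
\sum_n|d_n|^2\le4\sum_n|r_n|^2 .
$$
Let $w_n=\en$. Tracing the recursion backwards, we see that $x_n^*$ is either zero or a multiple of $(1,[g],[h])$, where $g,h$ are the two words read along a walk from $\st$ to $\en$ through ordinary letters. Since $g\ne h$, we have $|[g]-[h]|\ge1$. In both cases
$$
|x_n^{(1)}|\le|x_n^{(2)}-x_n^{(3)}|+\sqrt3\,|d_n|,
$$
and so $H(x_n)\le6|d_n|^2$. Consequently $Q_w\ge(3-24\epsilon)\sum_n|r_n|^2\ge0$. As $J_w$ has nonnegative entries, this gives $\|J_w\|\le12$.
\end{proof}

\subsection{Frames}\label{sec:frames}

Fix $\Sigma$ and a positive integer $q$. A \emph{node} is a triple $v=(n,i,a)\in\Z\times\{0,\dots,q-1\}\times\Sigma$. We call $n$ its \emph{site}, $(n,i)$ its \emph{slot}, and $(n\bmod20,i,a)$ its \emph{type}. Two nodes are \emph{discordant} if they have the same site and different letters. Number the types $1,2,\dots$, let $\tau(v)$ be the number of the type of $v$, and put
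$$
\iota(v)=\tfrac32(nq+i)+100^{-\tau(v)}.
$$
The map $\iota$ is injective. Its image $T$ has period $30q$, and two points of $T$ have the same type exactly when they differ by a multiple of $30q$. Uniqueness of expansions in base $100$ gives, for $k\le4$,
\begin{equation}\label{sidon}
\sum_{j=1}^k\iota(v_j)=\sum_{j=1}^k\iota(v_j')\quad\Longrightarrow\quad
\{\tau(v_j)\}_{j\le k}=\{\tau(v'_j)\}_{j\le k}\ \text{ as multisets}.
\end{equation}
A \emph{frame} is a set $t+T$ or $t-T$ with $t\in\R$. Two real numbers $x,y$ are \emph{linked} if $x-y\in T-T$ and $0<|x-y|\le9q$.

\begin{lemma}\label{frames}
\emph{(a)} If $\iota(u)-\iota(u')=\iota(v)-\iota(v')$ has absolute value in $(0,30q)$, then $(v,v')$ is obtained from $(u,u')$ by adding the same multiple of $20$ to both sites.

\emph{(b)} Two distinct points at distance less than $30q$ lie together in at most two frames. Two distinct frames share at most two points in any interval of length less than $30q$.

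\emph{(c)} A point outside a frame is linked to at most two points of that frame.

\emph{(d)} For $x\ne y$, there are at most four points $z$, linked to both $x$ and $y$, such that no frame contains $\{x,y,z\}$. There are none if $x$ and $y$ are linked.
\end{lemma}

\begin{proof}
(a) We have $\tau(u)\ne\tau(u')$, so \eqref{sidon} forces $\tau(u)=\tau(v)$. Thus $\iota(v)-\iota(u)=\iota(v')-\iota(u')$ is a multiple of $30q$.

(b) By (a), two frames of the same sign which share two such points coincide. This gives the first statement, and the second for frames of the same sign. A common point $t+\iota(v)=t'-\iota(u)$ of frames of opposite signs satisfies $\iota(v)+\iota(u)=t'-t$. By \eqref{sidon} there are at most two possibilities for $\tau(v)$, and each type occurs at most once in the interval.

(c) We may assume that the frame is $T$. If $x\notin T$ is linked to $\iota(v)$, then $x=\iota(v)+\iota(u)-\iota(u')$, where $\tau(u')$ differs from both $\tau(u)$ and $\tau(v)$. For another such representation $(v_1,u_1,u_1')$, \eqref{sidon} gives $\tau(u_1')=\tau(u')$ and then $\tau(v_1)\in\{\tau(v),\tau(u)\}$. The points of $T$ linked to $x$ lie in an interval of length $18q$, so they have distinct types.

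(d) Let $z$ be such a point, and write $x-z=\iota(u)-\iota(u')$ and $z-y=\iota(v)-\iota(v')$. If $\tau(u')=\tau(v)$, the three points lie in $z-\iota(v)+T$. If $\tau(u)=\tau(v')$, they lie in $z+\iota(u)-T$. Hence the multisets $\{\tau(u),\tau(v)\}$ and $\{\tau(u'),\tau(v')\}$ are disjoint. Since
$$
x-y=\iota(u)+\iota(v)-\iota(u')-\iota(v'),
$$
\eqref{sidon} shows that $x-y\notin T-T$ and that $x-y$ determines both multisets. This leaves at most four choices for $(\tau(u),\tau(u'))$. Each determines $x-z$ modulo $30q$, and therefore determines $z$.
\end{proof}

\subsection{From matrices to graphs}

Fix a short Post graph. We will choose a rational $\eta\le1/270$ and then a large integer $N$, both independently of the Post graph. By Lemma \ref{banded}(a) we can require that $N/4$, $N\eta$ and all entries of all the matrices $NJ_w$ are integers. Put
$$
r=2N(1+2\eta),\qquad q=4r,\qquad C=24N,
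$$
and identify the index $i\in\{0,\dots,q-1\}$ with a pair $(\alpha,j)\in\{1,2,3,4\}\times\Z/r\Z$. From now on, constants in $O(\cdot)$ depend neither on $N$ nor on the Post graph.

For nodes $v=(n,\alpha,j,a)$ and $v'=(n',\alpha',j',a')$ which are not discordant, let $J(v,v')$ be the entry of $J_w$ at $((n,\alpha),(n',\alpha'))$ for any $w$ with $w_n=a$ and $w_{n'}=a'$. For discordant nodes put $J(v,v')=1/4$. We call $v,v'$ \emph{neighbors} if
$$
1\le\operatorname{dist}(j,j')\le N\cdot J(v,v'),
$$
where the distance is measured on the cycle $\Z/r\Z$. Note that $N\cdot J(v,v')<r/2$.

A \emph{selection} is a finite set of nodes with at most one node in each slot. It is \emph{full} on an interval $S$ of sites if it occupies exactly the slots with site in $S$. We always take $|S|\ge2$. For two selections $U,V$, let $G[U,V]$ be the bipartite graph on their disjoint union in which neighbors are joined. We identify a graph with its adjacency matrix.

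Let $U_w$ be the full selection on $S$ consisting of the nodes $(n,i,w_n)$. A node of $U_w$ with first coordinates $(n,\alpha)$ has exactly $2NJ_w((n,\alpha),(n',\alpha'))$ neighbors in $U_w$ with first coordinates $(n',\alpha')$. So the positive eigenvector of the restriction $J_w|_S$ lifts to a positive eigenvector of $G[U_w,U_w]$, and the Perron--Frobenius theorem gives
\begin{equation}\label{pure}
\|G[U_w,U_w]\|=2N\,\big\|J_w|_S\big\|.
\end{equation}

Now let $U,V$ be arbitrary full selections on $S$. The vertices of $G[U,V]$ split by site into \emph{blocks} $U_n,V_n$ of size $q$. We call $U_n$ and $V_{n'}$ \emph{adjacent} if $|n-n'|\le1$. Counting the possible values of $j'$ shows that every vertex has the following properties.
\begin{itemize}
\item[(G1)] It has at least $q/5$ neighbors in each adjacent block.
\item[(G2)] At most $q/4$ of its neighbors are discordant with it.
\item[(G3)] Each adjacent block has at most $3\eta q$ vertices which are neither its neighbors nor discordant with it.
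\end{itemize}

\begin{lemma}\label{harnack}
Let $U,V$ be full on $S$, and let $\psi\ge0$ be an eigenvector of $G[U,V]$ for the eigenvalue $\lambda=\|G[U,V]\|$. Then $\psi>0$, and $\psi(u)\le\Lambda\psi(v)$ whenever the sites of $u,v$ differ by at most $14$. The constant $\Lambda$ is absolute, and in particular independent of $\eta\le1/270$.
\end{lemma}

\begin{proof}
By (G1) and (G3) all degrees lie in $[q,3q]$, and hence so does $\lambda$. Write $\psi(P)$ for the sum of $\psi$ over a block $P$. For adjacent blocks $P,P'$, summing the eigenvalue equation over $P$ gives $\lambda\psi(P)\ge(q/5)\psi(P')$. Thus $\psi(P')\le15\psi(P)$. The eigenvalue equation at $v\in P$ now yields $\psi(v)\le45\psi(P)/q$.

Choose $P'$ adjacent to $P$ at a different site. By (G3) and the bound just proved,
$$
3q\,\psi(v)\ge\lambda\psi(v)\ge(1-135\eta)\psi(P')\ge\psi(P)/30 .
$$
So $\psi(v)$ is comparable to $\psi(P)/q$. The lemma follows by moving along a chain of adjacent blocks.
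\end{proof}

We now fix $\eta$ so small that $1/4-3\eta>9\eta\Lambda^2$. The next lemma says that nothing is gained by using several letters at one site.

\begin{lemma}\label{mixing}
If there is no match, then $\|G[U,V]\|\le C$ for all selections $U,V$.
\end{lemma}

\begin{proof}
Adding vertices does not decrease the norm. We may therefore assume that $U,V$ are full on $S$ and maximize the norm among all such pairs. Let $\psi$ be as in Lemma \ref{harnack}.

Fix a site $n$, and let $k_a',k_a''$ be the numbers of vertices with letter $a$ in $U_n$ and in $V_n$. Write $\max_a(k_a'+k_a'')=2q-k$, and suppose that $k>0$. Since
$$
\sum_ak_a'k_a''\le\frac14\sum_a(k_a'+k_a'')^2\le\frac14(2q-k)\cdot2q=q^2-\frac{qk}2,
$$
at least $qk/2$ pairs in $U_n\times V_n$ are discordant. Give a most frequent letter to all vertices at site $n$, keeping their slots and their values of $\psi$. This changes $k$ vertices, and every discordant pair at site $n$ contains one of them.

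By (G2), at most $qk/4$ of the discordant pairs were edges before the change. By (G3), at most $3\eta qk$ of them fail to be edges after it. So at least $(1/4-3\eta)qk$ edges are created. By (G3) for the new selections, at most $9\eta qk$ edges are destroyed. The weights $\psi(u)\psi(v)$ of all these edges agree up to a factor $\Lambda^2$. By the choice of $\eta$, the quadratic form at $\psi$ strictly increases, which contradicts maximality.

Hence $U=V=U_w$ for some $w$. Now apply \eqref{pure} and Lemma \ref{banded}(b).
\end{proof}

We need a stronger form of this bound, with a penalty for empty slots. Let $U,V$ be selections and let $v$ be a vertex of $G[U,V]$ at site $n$. Among the slots with site in $[n-7,n+7]$, count those not occupied by $U$ and those not occupied by $V$. Let $D(v)$ be the sum of the two counts.

\begin{lemma}\label{hardy}
There is an absolute constant $c>0$ such that, if there is no match, then for all selections $U,V$ and all real functions $f$ on the vertices of $G[U,V]$,
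$$
\langle f,G[U,V]f\rangle\le C|f|^2-c\sum_vD(v)f(v)^2 .
$$
\end{lemma}

\begin{proof}
Extend $U,V$ to full selections on an interval containing every site within distance $7$ of an occupied site. Let $G$ be the resulting graph, and extend $f$ by zero. Let $\psi,\lambda$ be as in Lemma \ref{harnack}, and put $\theta=f/\psi$. Since $\lambda\le C$ by Lemma \ref{mixing},
\begin{equation}\label{ground}
C|f|^2-\langle f,Gf\rangle\ge\lambda|f|^2-\langle f,Gf\rangle=\sum_{\text{edges }uv}\psi(u)\psi(v)\big(\theta(u)-\theta(v)\big)^2 .
\end{equation}
Fix a site $n$ containing an original vertex. Let $W$ be the union of the $30$ blocks with site in $[n-7,n+7]$. Let $\mathcal E$ be the sum of $(\theta(u)-\theta(v))^2$ over the edges inside $W$, and let $\theta_P$ be the mean of $\theta$ on a block $P\subseteq W$.

By (G3), any two vertices $u,u'\in P$ have at least $q/2$ common neighbors in $W$. Summing the inequality $(\theta(u)-\theta(u'))^2\le2(\theta(u)-\theta(v))^2+2(\theta(u')-\theta(v))^2$ over these neighbors $v$ and over $u,u'$, we obtain
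$$
\sum_{u\in P}(\theta(u)-\theta_P)^2=\frac1{2q}\sum_{u,u'\in P}(\theta(u)-\theta(u'))^2\le\frac{4\mathcal E}q .
$$
Adjacent blocks $P,P'\subseteq W$ are joined by at least $q^2/5$ edges. Summing over these edges gives
$$
\frac{q^2}5(\theta_P-\theta_{P'})^2\le3(4\mathcal E+\mathcal E+4\mathcal E).
$$
Any two blocks of $W$ are joined by a chain of at most $15$ adjacent blocks. The last two estimates therefore imply $\sum_{u,v\in W}(\theta(u)-\theta(v))^2=O(\mathcal E)$.

Keep only the terms in which $u$ is an added vertex, so that $\theta(u)=0$, and $v$ is an original vertex at site $n$. This gives $\sum_vD(v)\theta(v)^2=O(\mathcal E)$, with the sum over such $v$. The values of $\psi$ on $W$ agree up to a factor $\Lambda$. So the same bound holds with $f(v)^2$ in place of $\theta(v)^2$ and with the weights $\psi(u)\psi(v)$ inserted in $\mathcal E$. Sum over $n$ and use \eqref{ground}, noting that each edge is counted at most $15$ times.
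\end{proof}

\subsection{Arbitrary separated sets}

\begin{proof}[Proof of Theorem \ref{main}]
Let $K=[-1,1]$, $b=3q$, and
$$
F=\{\iota(v)-\iota(v'):\ v,v'\text{ are neighbors}\}.
$$
This is a finite symmetric subset of $(-3q,3q)\cap\Q$, disjoint from $K$ and computable from the short Post graph. By Lemma \ref{frames}(a), we have $\iota(v)-\iota(v')\in F$ exactly when $v,v'$ are neighbors. Theorem \ref{formula} gives $C_-(F,K)\le C_+(F,K)$. It is therefore enough to show that $C_-(F,K)>C$ if there is a match, and that $C_+(F,K)\le C$ if there is none.

If there is a match, then $\|J_w|_S\|>12$ for some $w$ and some finite $S$. The set $\iota(U_w)$ is $K$-separated, so \eqref{minus} and \eqref{pure} give $C_-(F,K)>C$.

Suppose that there is no match. Let $A,B$ be finite $K$-separated sets. Let $G$ be the bipartite graph on their disjoint union in which $x\in A$ and $y\in B$ are joined when $x-y\in F$. By \eqref{plus} we must prove that $\langle f,Gf\rangle\le C|f|^2$ for all $f\ge0$.

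Each vertex $v$ lies in finitely many frames. Choose among them a frame $\Phi(v)$ containing the largest number of vertices within distance $6q$ of $v$. The vertices assigned to the same frame form a \emph{piece}. Writing this frame as $t\pm T$ identifies the piece with a pair of selections $U,V$, because $A$ and $B$ are separated. The subgraph induced on the piece is then $G[U,V]$. This defines $D(v)$ for every vertex. Let $E$ be the graph of the edges joining different pieces. Applying Lemma \ref{hardy} to each piece, we get
\begin{equation}\label{split}
\langle f,Gf\rangle\le C|f|^2-c\sum_vD(v)f(v)^2+\langle f,Ef\rangle .
\end{equation}
A real number may belong to both $A$ and $B$. Thus, by Lemma \ref{frames}(b), two distinct frames share at most four vertices in an interval of length less than $30q$.

\medskip\noindent
\emph{Step 1. We show that $\|E\|=O(q^{15/16})$.} Call a frame \emph{large at $v$} if it contains $v$ and at least $q^{3/4}$ vertices within distance $6q$ of $v$. Call $v$ \emph{ambiguous} if two frames are large at $v$. If $v$ is not ambiguous, a frame which is large at $v$ must be $\Phi(v)$.

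Let $I$ be an interval of length $6q$, and let $I'$ be the concentric interval of length $18q$. There are at most $38q$ vertices in $I'$. Any $k$ frames, each containing at least $q^{3/4}$ of them, together contain at least $kq^{3/4}-2k^2$. For large $q$ this excludes $k=\lceil40q^{1/4}\rceil$, so there are $O(q^{1/4})$ such frames. Hence $I$ contains $O(q^{1/2})$ ambiguous vertices, and these meet $O(q^{3/2})$ edges.

Consider the subgraph of $E$ on the remaining vertices of $I$. Let $x,y$ be distinct vertices of this subgraph on the same side. By parts (b) and (d) of Lemma \ref{frames}, all but four of their common neighbors lie in one of at most two frames containing $x$ and $y$. Suppose that one of these frames contains at least $q^{3/4}$ common neighbors. It is then large at $x$ and at each of those neighbors $z$. So $\Phi(x)=\Phi(z)$, although $xz$ is an edge of $E$, a contradiction. Thus $x,y$ have at most $2q^{3/4}+4$ common neighbors in the subgraph.

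It follows that the squares of the degrees in the subgraph add up to $O(q^{11/4})$. By the Cauchy--Schwarz inequality it has $O(q^{15/8})$ edges. So $E$ has $O(q^{15/8})$ edges inside $I$, and its restriction to $I$ has norm $O(q^{15/16})$. Finally, every edge lies in one of the intervals $[3qk,3qk+6q)$, $k\in\Z$, and every vertex lies in exactly two of them. This proves the bound on $\|E\|$.

\medskip\noindent
\emph{Step 2. At most $2D(v)$ vertices within distance $9q$ of $v$ lie outside the piece of $v$.} After a translation and a reflection we may assume that $\Phi(v)=T$. Let $u$ be such a vertex, say $u\in A$. Choose a slot $(n,i)$ with $|u-\frac32(nq+i)|\le3/4$. Its site is within $7$ of the site of $v$, and all its points are within distance $1$ of $u$. Since $A$ is separated and $u$ is not in the piece of $v$, no vertex of $A$ in that piece occupies the slot. So the slot is counted in $D(v)$. At most two points of $A$ lead to the same slot, and the same argument applies to $B$.

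\medskip\noindent
\emph{Step 3. We bound the last term in \eqref{split}.} Call $v$ \emph{saturated} if $D(v)<q/10$. By Step 1, the edges of $E$ with no saturated end contribute to $\langle f,Ef\rangle$ at most
\begin{equation}\label{unsat}
\|E\|\sum_{v\text{ not saturated}}f(v)^2=O(q^{-1/16})\sum_vD(v)f(v)^2 .
\end{equation}

Now let $uv$ be an edge of $E$ with $v$ saturated, and put $I_u=[u-6q,u+6q]$. This interval lies within distance $9q$ of $v$ and contains the whole site of $v$ in $\Phi(v)$. Hence $\Phi(v)$ contains more than $q$ vertices of $I_u$. By Step 2, every other frame contains at most $q/5+4<q$ vertices of $I_u$. This has two consequences.

First, the piece of $u$ fills fewer than $q$ of the $2q$ places at the site of $u$. So $D(u)\ge q$, and in particular $u$ is not saturated.

Second, $\Phi(v)$ is determined by $u$, as the only frame with more than $q$ vertices in $I_u$. It does not contain $u$, since otherwise it would have been chosen as $\Phi(u)$. By Lemma \ref{frames}(c), $u$ has at most two saturated neighbors in $E$.

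By Step 2, $v$ has at most $2D(v)$ neighbors in $E$. Using $2f(u)f(v)\le q^{-1/2}f(v)^2+q^{1/2}f(u)^2$, we see that the edges with a saturated end contribute at most
$$
2q^{-1/2}\sum_{v\text{ saturated}}D(v)f(v)^2+2q^{1/2}\sum_{u:\,D(u)\ge q}f(u)^2\le2q^{-1/2}\sum_vD(v)f(v)^2 .
$$
Together with \eqref{split} and \eqref{unsat}, this gives
$$
\langle f,Gf\rangle\le C|f|^2-\big(c-O(q^{-1/16})\big)\sum_vD(v)f(v)^2 .
$$
Fix $N$ so large that the factor in parentheses is positive. This choice does not depend on the Post graph, and hence neither do $b$ and $C$. The proof is complete.
\end{proof}

\section{Proof of Theorem \ref{linear}}

This time we keep the set $T$ fixed and put the Post graph into the coefficients. We first construct a kernel on the integers and then turn it into a step function.

\subsection{A kernel of fixed range}

Take a Post graph with seven letters and apply Lemma \ref{banded} with $\eta=1/2$. Use the nodes of Section \ref{sec:frames} with $q=8$, and identify $i$ with $(\alpha,j)\in\{1,2,3,4\}\times\{0,1\}$. For nodes which are not discordant, define $J(v,v')$ as before and put $W(v,v')=J(v,v')1_{\{j\ne j'\}}$. On the nodes $(n,i,w_n)$, the weights $W$ form the matrix
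$$
W_w=J_w\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
It has nonnegative entries, zero diagonal, and norm $\|J_w\|$. Also, $W(v,v')=0$ when $|\iota(v)-\iota(v')|\ge24$. By Lemma \ref{frames}(a), we can define an even function by
$$
\varphi(t)=\begin{cases}
-W(v,v')&\text{if }0<|t|\le72\text{ and }t=\iota(v)-\iota(v')\text{ with }v,v'\text{ not discordant},\\
12&\text{for all other }t\text{ with }|t|\le72,\\
0&\text{if }|t|>72.
\end{cases}
$$
On the points $\iota(n,i,w_n)$, the matrix $(\varphi(x-y))$ equals $12\cdot\mathrm{Id}-W_w$. So if there is a match, then $\E\varphi(X-Y)<0$ for some law with finite support in $T$.

Suppose that there is no match, and let $A$ be as in Lemma \ref{merge}(b). Any two points of $A$ at distance at most $72$ fall under the first case of the definition of $\varphi$. In particular they are linked. Cut $A$ into clusters at every gap of length at least $24$. Pairs from different clusters contribute nothing to \eqref{finite}.

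Each cluster lies in one frame. Indeed, its first two points are linked, and its first three points lie in a frame by Lemma \ref{frames}(d). Every later point is linked to its three predecessors, so it lies in the same frame by Lemma \ref{frames}(c). By Lemma \ref{frames}(a), no two of the corresponding nodes are discordant. The cluster therefore contributes the quadratic form of a principal submatrix of some $12\cdot\mathrm{Id}-W_w$, which is nonnegative. Hence $\E\varphi(X-Y)\ge0$ for all i.i.d.\ $X,Y$.

The set $T$ does not depend on the Post graph. Fix a positive integer $M$ with $MT\subseteq\Z$, and put $R=72M$ and $f(k)=\varphi(k/M)$ for $k\in\Z$. Then $f$ is even, takes rational values and vanishes outside $[-R,R]$. We have shown that
\begin{equation}\label{integer}
\E f(X-Y)\ge0\ \text{ for all i.i.d.\ integer valued }X,Y
\end{equation}
holds if and only if there is no match. Clearing denominators proves Corollary \ref{toep}.

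\subsection{Step functions}

\begin{proof}[Proof of Theorem \ref{linear}]
Let $m=8R+1$ and define
$$
\tilde f(t)=\begin{cases}
f(k)&\text{if }4k-1<|t|\le4k+1\text{ for an integer }k\text{ with }1\le k\le2R,\\
12&\text{for all other }t\text{ with }|t|\le m,\\
0&\text{if }|t|>m.
\end{cases}
$$
This is a rational linear combination of the indicators of $[-j,j]$ for $1\le j\le m$. After clearing denominators, $\E\tilde f(X-Y)\ge0$ is an inequality of the form \eqref{linineq}. We show that it holds for all i.i.d.\ real $X,Y$ if and only if \eqref{integer} holds. One direction is immediate, since $\tilde f(4k)=f(k)$ for all $k\in\Z$.

For the other, assume \eqref{integer}. Let $x_1<x_2<\cdots$ be the points of a set as in Lemma \ref{merge}(b) for the function $\tilde f$. Each positive difference of these points either exceeds $m$ or lies in $(4k-1,4k+1]$ for some $1\le k\le2R$. Choose integers $k_1<k_2<\cdots$ such that $k_{i+1}-k_i$ is a nearest integer to $(x_{i+1}-x_i)/4$. We claim that
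$$
\tilde f(x_j-x_i)=f(k_j-k_i)\qquad\text{for all }i\le j .
$$
If $x_j-x_i\le m$, then induction on $j-i$ shows that $x_j-x_i$ is within $1$ of $4(k_j-k_i)$. Indeed, by the induction hypothesis it is within $2$ of this number, and it is within $1$ of some multiple of $4$. This proves the claim in this case. If $x_j-x_i>m$, we use the bound $x_{l+1}-x_l\le6(k_{l+1}-k_l)$. It gives $k_j-k_i>R$, so both sides vanish.

By the claim and \eqref{integer}, the sum \eqref{finite} for $\tilde f$ is nonnegative. Lemma \ref{merge}(b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cert}]
By Lemma \ref{merge}(a), every false inequality has a finitely supported counterexample. The existence of a counterexample with at most $k$ atoms is a first order statement about real numbers, so it is decidable by the theorem of Tarski (1951). A computable bound on $k$ would therefore contradict Theorem \ref{main} or Theorem \ref{linear}. Letting $k$ increase shows that the false inequalities are recursively enumerable. If the true ones were too, the problem would be decidable.
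\end{proof}

\end{document}
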